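# Optimal oracle complexity of smooth bilinear saddle point problems for every coupling matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many first-order calls to $F$ and to $G$ are needed to solve $\min_x\max_y F(x)+\langle Ax,y\rangle-G(y)$ when $F,G$ are smooth convex black boxes and $A$ is known. Each eigenvalue $s^2$ of $A^TA$ defines a directional condition number $L_F/(\mu_F+s^2/L_G)$. Let $k_F$ be the least $k$ such that fewer than $k$ of these numbers exceed $k^2$, and define $k_G$ symmetrically. For all small $\varepsilon$, one deterministic method reaches accuracy $\varepsilon$ with $\mathcal O(k_F\log\frac1\varepsilon)$ calls to $F$ and $\mathcal O(k_G\log\frac1\varepsilon)$ calls to $G$. Each count is optimal up to an absolute constant for every individual matrix $A$, even among randomized methods, provided that one of the corresponding condition numbers is at least $2$. The complexity is therefore the h-index of the square roots of the directional condition numbers, whereas the best known accelerated bound is their maximum. For first-difference coupling in dimension $n$ with weak strong convexity, the cost per digit falls from order $n$ to order $\sqrt n$.

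## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y)=F(x)+\langle Ax,y\rangle-G(y),\tag{1}$$

where the matrix $A$ is given and the convex functions $F$ and $G$ are accessed through oracles. A *call* returns the value and gradient of one function at one point. As in Nemirovsky and Yudin (1983), only calls are counted. Two classes of problems show why the whole spectrum of $A$ should matter.

**Empirical risk minimization.** Here $A$ is a data matrix. A few nearly collinear features make its least singular value tiny, although the problem may be well conditioned in all other directions.

**Discretized control and imaging.** Here $A$ is often a difference operator. Its least singular value tends to zero with the mesh size, but only a few singular values are that small.

For one $\mu$-strongly convex and $L$-smooth function on $\mathbb R^n$, acceleration costs $\mathcal O(\sqrt{L/\mu})$ calls per digit (Nesterov, 2004), and cutting planes cost $\mathcal O(n)$. Obozov and Gasnikov (2026) showed that the smaller of the two is the optimal order. For problem (1) we use the following hypothesis.

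**Assumption 1.** $F$ is $\mu_F$-strongly convex and $L_F$-smooth, and $G$ is $\mu_G$-strongly convex and $L_G$-smooth, with known $\mu_F,\mu_G\ge0$ and $L_F,L_G>0$. The matrices

$$H_F=\frac{\mu_F}{L_F}I+\frac{A^TA}{L_FL_G},\qquad H_G=\frac{\mu_G}{L_G}I+\frac{AA^T}{L_FL_G}\tag{2}$$

are positive definite.

This covers every strongly convex–strongly concave problem. There is a unique saddle point $(x^*,y^*)$: the primal and negated dual objectives are strongly convex, and Fenchel duality applies because $G^*$ is finite or $A$ is onto. Put $\kappa_F=1/\lambda_{\min}(H_F)$, $\kappa_G=1/\lambda_{\min}(H_G)$ and $\kappa=\max\{1,\kappa_F,\kappa_G\}$. We call $(x,y)$ an *$\varepsilon$-solution* if

$$L_F\|x-x^*\|^2+L_G\|y-y^*\|^2\le\varepsilon\big(L_F\|x^*\|^2+L_G\|y^*\|^2\big).\tag{3}$$

Half the left side bounds the primal-dual gap $\mathcal L(x,y^*)-\mathcal L(x^*,y)$.

He and Fang (2025) used knowledge of $A$ to treat the coupling implicitly, and obtained the rate of the uncoupled problem. Kovalev and Borodich (2024) obtained separate counts for $F$ and $G$ that improve with the least singular value of $A$. Their counts are optimal for the worst matrix with given extreme singular values. Table 1 lists these and related bounds.

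**Table 1.** Oracle calls per digit of accuracy, up to constants.

| Reference | Calls to $F$ | Calls to $G$ |
|---|---|---|
| Thekumparampil et al. (2022), Kovalev et al. (2022) | $\sqrt{\frac{L_F}{\mu_F}}+\frac{\Vert A\Vert}{\sqrt{\mu_F\mu_G}}+\sqrt{\frac{L_G}{\mu_G}}$ | the same |
| He and Fang (2025) | $\max\Big\{\sqrt{\frac{L_F}{\mu_F}},\sqrt{\frac{L_G}{\mu_G}}\Big\}$ | the same |
| Kovalev and Borodich (2024) | $\sqrt{\kappa_F}$ | $\sqrt{\kappa_G}$ |
| Cutting planes (Jiang et al., 2020) | $n+m$ | $n+m$ |
| Obozov and Gasnikov (2026), case $A=0$ | $\min\{n,\sqrt{\kappa_F}\}$ | $\min\{m,\sqrt{\kappa_G}\}$ |
| This paper, optimal for each $A$ | $k_F$ | $k_G$ |

These results show that a known coupling never increases the number of calls. They leave open how much a given coupling reduces it. To answer this, let $\lambda_1(H)\le\lambda_2(H)\le\cdots$ be the eigenvalues of $H$, with $\lambda_k=\infty$ beyond the dimension, and define

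$$k(H)=\min\{k\ge1:\lambda_k(H)\ge k^{-2}\},\qquad k_F=k(H_F),\quad k_G=k(H_G).\tag{4}$$

Thus $k(H)-1$ is an h-index: it is the largest $h$ such that $h$ of the numbers $\lambda_i^{-1/2}$ exceed $h$. It follows from (4) that

$$k(H)\le\min_{d\ge0}\big\{1+d+\lambda_{d+1}(H)^{-1/2}\big\}\le2k(H).\tag{5}$$

Bounds of this shape are familiar for conjugate gradients on quadratics (Axelsson and Lindskog, 1986). For nonquadratic saddle problems, Gladin et al. (2021) nest an accelerated method inside a cutting-plane method, which multiplies the costs. Fomin and Gasnikov (2026) show that the inner problems need not be solved accurately. Both works allow general coupling, but their low-dimensional part is one whole variable. Here both variables may have high dimension, each may have its own flat directions, and the unknown functions mix these directions with all the others.

**Main contributions.**

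(a) **Simultaneous upper bounds.** One deterministic method finds an $\varepsilon$-solution with $\mathcal O(k_F\log\frac{2\kappa}\varepsilon)$ calls to $F$ and $\mathcal O(k_G\log\frac{2\kappa}\varepsilon)$ calls to $G$, with absolute constants (Theorem 1). By (5), the costs of cutting planes and acceleration add, and neither function pays for the index of the other.

(b) **Optimality for every matrix.** If $\kappa_F,\kappa_G\ge2$ and $\varepsilon\le\kappa^{-2}$, both bounds are optimal for each fixed $A$ (Theorem 2). This part is a short reduction to the lower bound of Obozov and Gasnikov (2026).

The method builds on several earlier ideas. Raising the minimum of a quadratic lower model is the view of acceleration in Nesterov (2004) and Drusvyatskiy et al. (2018). Our soft model is related to the center-of-gravity method and the entropic barrier (Bubeck and Eldan, 2015). An alternative between an accelerated step and a deep cut is used for minimization by Loginov et al. (2026) and Obozov and Gasnikov (2026). The new elements are a soft model that integrates over at most $k$ dimensions, a query rule that improves either the primal or the dual model, and a minimax test that selects the oracle.

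**Notations.** We write $\|x\|_H^2=\langle x,Hx\rangle$, and $f^*$ is the Fenchel conjugate of $f$. A function $f$ is *$H$-convex* if $f-\frac12\|\cdot\|_H^2$ is convex. Such a function exceeds its minimum by at least half the squared $H$-distance to its minimizer.

**Organization.** Section 2 constructs and analyzes the method. Section 3 proves the lower bound, Section 4 gives examples, and Section 5 lists open questions.

## 2. An accelerated primal-dual cutting-plane method

Assumption 1 holds throughout. After rescaling $x$ and $y$ we may take $L_F=L_G=1$; this preserves (2) and (3). Denote the triples $(F,A,x)$ and $(G,-A^T,y)$ by $(f_i,A_i,z_i)$, $i=1,2$, with corresponding $\mu_i,H_i,k_i$. Number them so that $k_1\le k_2$, and always write $j=3-i$. Then

$$A_j=-A_i^T,\qquad H_i=\mu_iI+A_i^TA_i,\qquad\nabla f_i(z_i^*)=A_jz_j^*.\tag{6}$$

For $z=(z_1,z_2)$ put $\|z\|_H^2=\|z_1\|_{H_1}^2+\|z_2\|_{H_2}^2$. Fix $\eta=10^{-4}$.

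### 2.1. Lower models and a certificate

With $u$ ranging over the points at which $f_i$ has been called, define

$$\begin{aligned}\underline f_i(x)&=\max_u\big\{f_i(u)+\langle\nabla f_i(u),x-u\rangle+\tfrac{\mu_i}2\|x-u\|^2\big\},\\ h_i(p)&=\max_u\big\{\langle p,u\rangle-f_i(u)+\tfrac12\|p-\nabla f_i(u)\|^2\big\}.\end{aligned}$$

Strong convexity gives $\underline f_i\le f_i$, and smoothness gives $h_i\le f_i^*$. Hence $P_i(x)=\underline f_i(x)+h_j(A_ix)$, $i=1,2$, are lower models of the primal and negated dual objectives. Write $P_i=q_i+\omega_i$, where

$$q_i=\underline f_i+\tfrac12\|A_i\cdot\|^2=\ell_i+\tfrac12\|\cdot\|_{H_i}^2,\qquad\omega_i=h_j(A_i\cdot)-\tfrac12\|A_i\cdot\|^2.$$

Both $\ell_i$ and $\omega_i$ are maxima of finitely many affine functions. A call to $f_i$ changes only $q_i$ and $\omega_j$, and it can only increase them.

Let $\hat z_i$ minimize $P_i$, and put $\mathcal G=-\min P_1-\min P_2$. By (6) and Fenchel's equality, $P_1(z_1^*)+P_2(z_2^*)\le0$. Therefore

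$$\tfrac12\|\hat z-z^*\|_H^2\le\mathcal G.\tag{7}$$

The amount by which the models of $f_i$ and $f_i^*$ violate Fenchel's inequality is

$$\delta_i(c,w)=\langle A_jw,c\rangle-\underline f_i(c)-h_i(A_jw).$$

The two violations satisfy

$$\delta_1(z_1,z_2)+\delta_2(z_2,z_1)=-P_1(z_1)-P_2(z_2).\tag{8}$$

### 2.2. The soft model

A new cut may barely raise $\min P_i$, because the minimizer can slide along a flat direction. We therefore replace minimization in the flat directions by integration.

Drop the index $i$ in this subsection, so that $q=\ell+\frac12\|\cdot\|_H^2$ and $k=k(H)$. Let $U$ be spanned by the eigenvectors of $H$ with eigenvalues below $k^{-2}$, and let $V=U^\perp$. Then $\dim U\le k-1$. Define the norm

$$|e|^2=\|e_U\|^2+k^{-2}\|e_V\|_{H^{-1}}^2,\qquad\text{so that}\qquad|e|\le\min\{\|e\|,\ \|e\|_{H^{-1}}/k\}.$$

The soft model depends on a scale $\Delta>0$ and on a vector $\sigma$, which predicts the slope of the next cut. Put $r=\eta^2\Delta/k$. For $\tau\in\mathbb R$ and $\zeta=(\zeta_U,\zeta_0)\in U\times\mathbb R$, let

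$$T(x,\tau,\zeta)=\Big(\frac{H^{1/2}x}{\sqrt r},\ \frac{x_U}{k\sqrt r}-\zeta_U,\ \frac{\tau-\langle\sigma,x\rangle}{\eta\Delta}-\zeta_0\Big),$$

and let $T_0$ be its last coordinate. Normalize Lebesgue measure on $U\times\mathbb R$ so that $\int e^{-\|\zeta\|^2/2}d\zeta=1$. For a vector $b$ define

$$\begin{gathered}\Phi_b=\frac{\tau+\langle b,x\rangle}r+\frac12\|T\|^2,\qquad\varphi_b(\zeta)=\min_{(x,\tau):\,\tau\ge\ell(x)}\Phi_b(x,\tau,\zeta),\\ Z_b=\int e^{-\varphi_b}d\zeta,\qquad S(b)=-r\log Z_b,\qquad\tilde q(x)=\sup_b\{S(b)-\langle b,x\rangle\}.\end{gathered}\tag{9}$$

We call $\tilde q$ the *soft model*. Write $q_b=q+\langle b,\cdot\rangle$ and $\tilde q_b=\tilde q+\langle b,\cdot\rangle$.

The function $\Phi_b$ is strongly convex in $(x,\tau)$, so the minimizer in (9) is unique and Lipschitz in $\zeta$. The function $\varphi_b$ is finite, convex and coercive, with minimum $\min q_b/r$. Let $\mathbb E_b$ denote expectation when $\zeta$ has density $e^{-\varphi_b}/Z_b$ and $(x,\tau)$ is the minimizer at $\zeta$. All moments are finite. For an affine function $l(x,\tau,\zeta)$, let $Z_b[l]\in(0,\infty]$ be defined like $Z_b$, with $\Phi_b+l$ in place of $\Phi_b$.

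For any vector $e$, the definition of $T$ gives

$$\langle e,x\rangle=k\sqrt r\langle e_U,\zeta_U\rangle+\langle t_e,T\rangle,\qquad\|t_e\|=k\sqrt r\,|e|,\tag{10}$$

where $t_e=(\sqrt rH^{-1/2}e_V,\ k\sqrt r\,e_U,\ 0)$. We also use the theorem of Prékopa (1973): every marginal of a log-concave function is log-concave.

**Lemma 1.** *For all vectors $b,t$ and all affine $l$:*

1. $Z_b[l]\ge Z_b\,\mathbb E_be^{-l}\ge Z_be^{-\mathbb E_bl}$.
2. $Z_b[\langle t,T\rangle]\le Z_b\exp(-\mathbb E_b\langle t,T\rangle+\frac12\|t\|^2)$, *and* $\operatorname{Var}_b\langle t,T\rangle\le\|t\|^2$.
3. $\int e^{-\varphi_b/2}d\zeta\le2^kZ_be^{\min q_b/(2r)}$, *and* $r\,\mathbb E_b\varphi_b\le\min q_b+2kr$.

**Proof.** For part 1, use the minimizer of $\Phi_b$ as a trial point for $\Phi_b+l$, and apply Jensen's inequality.

For part 2, note that $\|T+t\|^2$ is jointly convex in $(x,\tau,\zeta,t)$. By partial minimization and Prékopa's theorem, the finite function $t\mapsto\log Z_b[\langle t,T\rangle]-\frac12\|t\|^2$ is concave. By part 1 it is at least $\log Z_b-\langle t,\mathbb E_bT\rangle-\frac12\|t\|^2$, with equality at $t=0$. Its supergradient at $0$ is therefore $-\mathbb E_bT$, which proves the first inequality. Together with part 1 this gives $\mathbb E_be^{-\langle t,T-\mathbb E_bT\rangle}\le e^{\|t\|^2/2}$. Expanding at $t=0$ gives the variance bound.

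For part 3, let $\varphi_b$ attain its minimum $M=\min q_b/r$ at $\zeta^*$. Then $\varphi_b(\frac{\zeta+\zeta^*}2)\le\frac12(\varphi_b(\zeta)+M)$. The dimension is at most $k$, so $\int e^{-(\varphi_b+M)/2}d\zeta\le2^kZ_b$. Equivalently, $\mathbb E_be^{(\varphi_b-M)/2}\le2^k$, and Jensen's inequality finishes the proof. $\square$

**Lemma 2.** *The soft model has the following properties.*

(a) *It is finite, $H$-convex, nondecreasing in $\ell$, and at most $q$. Moreover $\min\tilde q_b=S(b)$, and the minimizer is $\mathbb E_bx$.*

(b) *For every proper closed convex $\omega$ and every $x$,*
$$(q+\omega)(x)-\min(q+\omega)\le2\big[(\tilde q+\omega)(x)-\min(\tilde q+\omega)\big]+2\eta^2\Delta.$$

(c) *Replacing $\sigma$ by $\sigma'$ changes $\tilde q$ by at most $\eta\sqrt r\,|\sigma'-\sigma|$ at every point.*

(d) *Replacing $\Delta$ by $\Delta/2$ gives a soft model $\tilde q'\ge\frac12(\tilde q+q)-\eta^2\Delta$.*

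(e) *If $\ell$ is affine with slope $\sigma$, then $q-\tilde q$ is a constant not exceeding $\eta^2\Delta\log(2\kappa)$.*

**Proof.** (a) Lemma 1 with $t=(H^{-1/2}e/\sqrt r,0,0)$ gives

$$-\tfrac12\|e\|_{H^{-1}}^2\le S(b+e)-S(b)-\langle e,\mathbb E_bx\rangle\le0.$$

Thus $S$ is concave with gradient $\mathbb E_bx$, and $S+\frac12\|\cdot\|_{H^{-1}}^2$ is convex. Conjugacy gives $H$-convexity and the claims about $\min\tilde q_b$. Using the fixed trial point $(x,\ell(x))$ for all $\zeta$ gives $S(b)\le q_b(x)$, so $\tilde q\le q$. Monotonicity is immediate from (9).

(b) At the minimizer of $\tilde q+\omega$, the optimality condition provides an affine function $\bar\omega$ with

$$\bar\omega\le\omega,\qquad\min(\tilde q+\bar\omega)=\min(\tilde q+\omega).\tag{11}$$

The inequality for $\bar\omega$ implies the one for $\omega$, so we may assume $\omega=\langle b,\cdot\rangle$. Let $a$ be an affine minorant of $q_b$ that is exact at the given point. On the feasible set of (9) we have $\Phi_b\ge a/r$, and so $\Phi_b-a/(2r)\ge\Phi_b/2$. By (a) and Lemma 1(3),

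$$\min(\tilde q_b-a/2)=-r\log Z_b[-a/(2r)]\ge S(b)-\tfrac12\min q_b-kr.$$

Evaluate $\tilde q_b-a/2$ at the given point and use $kr=\eta^2\Delta$.

(c) Let $e=\sigma'-\sigma$. By (10), we can write $\langle e,x\rangle/(\eta\Delta)=Y(\zeta_U)+W$, where $Y$ is affine, $W=\langle t,T-\mathbb E_bT\rangle$ and $\|t\|=\eta|e|/\sqrt r$. The map $\zeta\mapsto\zeta'=(\zeta_U,\zeta_0-Y(\zeta_U))$ preserves volume. Using the old minimizer at $\zeta$ as a trial point at $\zeta'$ gives

$$\varphi_b'(\zeta')\le\varphi_b(\zeta)-T_0W+\tfrac12W^2.$$

Since $\mathbb E_bW=0$, Jensen's inequality, Cauchy–Schwarz and Lemma 1(2) give $S'(b)\le S(b)+r(\|t\|+\frac12\|t\|^2)$. Subdividing the segment from $\sigma$ to $\sigma'$ removes the quadratic term in the limit. By symmetry, $S'$ and $S$ differ by at most $\eta\sqrt r|e|$ everywhere. The same then holds for the soft models.

(d) Let $D\zeta=(\sqrt2\zeta_U,2\zeta_0)$, so that $\det D\le2^k$. For all $b,b'$, the definitions give $\varphi'_{(b+b')/2}(D\zeta)\ge\varphi_b(\zeta)+\min q_{b'}/r$. Hence

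$$S'\big(\tfrac{b+b'}2\big)\ge\tfrac12S(b)+\tfrac12\min q_{b'}-kr.$$

Subtract $\langle\frac{b+b'}2,x\rangle$ and take the supremum over $b$ and $b'$.

(e) In the variables $x$ and $\tau-\ell(x)\ge0$, the integral $Z_b$ factorizes. It equals $e^{-\min q_b/r}$ times one factor $(1+1/(k^2\lambda))^{1/2}$ for each eigenvalue $\lambda<k^{-2}$, times

$$\frac1{\sqrt{2\pi}}\int_{\mathbb R}\exp\Big(-\min_{s\ge0}\big\{\tfrac k\eta s+\tfrac12(s-\theta)^2\big\}\Big)d\theta\le2.$$

These factors do not depend on $b$, and their product is at most $(2\kappa)^k$. $\square$

The next lemma shows that a deep cut with a well-predicted slope always raises the soft minimum, however flat $q$ is along $U$.

**Lemma 3.** *Let $\omega$ be proper, closed and convex, and suppose $(\tilde q+\omega)(c)\le\min(\tilde q+\omega)+r$. Let $a$ be affine, with*

$$v:=a(c)-\ell(c)\ge\Delta/8,\qquad|\nabla a-\sigma|\le8\sqrt{v/k}.\tag{12}$$

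*Then replacing $\ell$ by $\max\{\ell,a\}$ raises $\min(\tilde q+\omega)$ by at least $r/60$.*

**Proof.** By (11) we may assume $\omega=\langle b,\cdot\rangle$. It suffices to show that $Z_b$ loses at least a fraction $1/60$ of its value.

*Step 1: a reference point above $c$.* Choose $b'\in-\partial\tilde q(c)$. By Lemma 2(a), the mean of $(x,\tau,\zeta)$ under $\mathbb E_{b'}$ has the form $(c,\bar\tau,\bar\zeta)$. Jensen's inequality and Lemma 1(3) give

$$\bar\tau+\langle b',c\rangle+\tfrac12\|c\|_H^2\le r\,\mathbb E_{b'}\varphi_{b'}\le q_{b'}(c)+2kr.$$

Thus $a(c)-\bar\tau\ge v-2\eta^2\Delta\ge v/2$. If an affine function $l$ vanishes at $(c,\bar\tau,\bar\zeta)$, Lemma 1(1) gives

$$Z_b[l]=Z_{b'}\big[l+\langle b-b',x\rangle/r\big]\ge e^{-\tilde q_b(c)/r}\ge e^{-1}Z_b.\tag{13}$$

*Step 2: splitting the cut.* We have $\tau-a(x)=\eta\Delta(\zeta_0+T_0)-\langle\nabla a-\sigma,x\rangle-a(0)$. By (10), this can be written as

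$$\tau-a(x)=\bar\tau-a(c)+X+\rho Y.$$

Here $X$ is a nonconstant affine function of $\zeta$ alone, $Y=\langle t,T\rangle+\text{const}$ with $\|t\|=1$, and both vanish at $(c,\bar\tau,\bar\zeta)$. The coefficient $\rho>0$ satisfies

$$\rho^2=\eta^2\Delta^2+k^2r|\nabla a-\sigma|^2\le(24\eta v)^2.$$

Consequently, $\tau\ge a(x)$ and $X\le0$ together imply $Y\ge v/(2\rho)\ge7$.

*Step 3: the half-space $\{X\le0\}$ has substantial mass.* This is a comparison of depth with the Cramér transform; compare Brazitikos and Chasapis (2024). Let $\Theta$ be the distribution function of $X$ under $\mathbb E_b$. It is positive, continuous and, by Prékopa's theorem, log-concave. Hence there is $\theta$ with $\Theta(s)\le\Theta(0)e^{2\theta s}$ for all $s$. Since $\Theta(X)$ is uniform on $(0,1)$, (13) with $l=\theta X$ gives

$$e^{-1}\le\mathbb E_be^{-\theta X}\le\mathbb E_b\sqrt{\Theta(0)/\Theta(X)}=2\sqrt{\Theta(0)}.$$

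So $\Theta(0)\ge e^{-2}/4$.

*Step 4: the cut removes most of that mass.* Comparing (13) for $l=Y$ with Lemma 1(2) gives $\mathbb E_bY\le3/2$. Applying Lemma 1(2) to $-Y$ then gives $Z_b[-Y]\le e^2Z_b$. By Step 2, the new integral over $\{X\le0\}$ is at most $e^{-7}Z_b[-Y]\le e^{-5}Z_b$. Elsewhere the integrand does not increase. The new value of $Z_b$ is thus at most $(1-e^{-2}/4+e^{-5})Z_b\le\frac{59}{60}Z_b$. $\square$

### 2.3. The choice of a query

Restore the indices. The two soft models share the scale $\Delta$ and have their own $\sigma_i$, norms $|\cdot|_i$, and $r_i=\eta^2\Delta/k_i$. Let

$$\Psi_i=\tilde q_i+\omega_i,\qquad\bar z_i=\arg\min\Psi_i.$$

The bounds on $|\cdot|_i$ and (6) imply

$$|A_jw|_i\le\|w\|_{H_j},\qquad|\mu_ix|_i\le\sqrt{\mu_i}\,\|x\|/k_i\le\|x\|_{H_i}/k_i.\tag{14}$$

Given a target $c$ in the space of $z_i$, we select a query to $f_i$ as follows. Write $\Psi_j=\Xi+h_i(A_j\cdot)$, where $\Xi=\tilde q_j-\frac12\|A_j\cdot\|^2$ is convex. For $0\le\beta\le1/(2k_i)$, the function $\Psi_j+\beta\delta_i(c,\cdot)$ is $\frac12H_j$-convex. Its minimizer $w_\beta$ is therefore continuous in $\beta$.

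**Procedure Call$(i,c)$.**

1. Take the largest $\beta\in[0,1/(2k_i)]$ with $\Psi_j(w_\beta)\le\min\Psi_j+r_i/2$, and put $\pi=A_jw_\beta$.
2. Using the optimality condition for $w_\beta$, choose $\xi\in\partial h_i(\pi)$ such that $w_\beta$ minimizes $\Xi+\langle A_j\cdot,(1-\beta)\xi+\beta c\rangle$.
3. Call $f_i$ at $u=(1-2\beta)\xi+2\beta c$.

**Lemma 4.** *Suppose that*

$$\delta_i(c,w)\ge\Delta/4\quad\text{whenever}\quad\Psi_j(w)\le\min\Psi_j+r_i/2,\tag{15}$$

$$|A_j\bar z_j-\mu_ic-\sigma_i|_i\le\sqrt{\Delta/k_i}.\tag{16}$$

*Then Call$(i,c)$ either raises $\min\Psi_j$ by at least $r_i/2$, or adds to $\ell_i$ an affine piece satisfying (12).*

**Proof.** By continuity, either $\Psi_j(w_\beta)=\min\Psi_j+r_i/2$ or $\beta=1/(2k_i)$. In both cases (15) gives

$$\Psi_j(w_\beta)+\beta\delta_i(c,w_\beta)\ge\min\Psi_j+r_i/2+\beta\Delta/8.\tag{17}$$

Let $g=\nabla f_i(u)$, let $\hat f=f_i(u)+\langle g,\cdot-u\rangle$, and put $v_0=\hat f(c)-\underline f_i(c)$. The updated model $h_i^+$ dominates the average of $h_i$ and the new quadratic. Since $h_i$ is $1$-strongly convex,

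$$h_i^+(p)\ge\tfrac12\big[h_i(\pi)+\langle\pi,u\rangle-f_i(u)\big]+\big\langle\tfrac{\xi+u}2,p-\pi\big\rangle+\tfrac14\|p-\pi\|^2+\tfrac14\|p-g\|^2.$$

The last two terms sum to at least $\frac18\|g-\pi\|^2$. Also $\frac{\xi+u}2=(1-\beta)\xi+\beta c$. By the choice of $\xi$,

$$\min\Psi_j^+\ge\Xi(w_\beta)+\tfrac12\big[h_i(\pi)+\langle\pi,u\rangle-f_i(u)\big]+\tfrac18\|g-\pi\|^2.$$

From $h_i\le f_i^*$ we get $\hat f(\xi)\le f_i(\xi)\le h_i^*(\xi)=\langle\pi,\xi\rangle-h_i(\pi)$. As $f_i(u)=(1-2\beta)\hat f(\xi)+2\beta\hat f(c)$, it follows that

$$\langle\pi,u\rangle-f_i(u)\ge h_i(\pi)+2\beta\big(\delta_i(c,w_\beta)-v_0\big).$$

Combining the last two displays with (17) yields

$$\min\Psi_j^+\ge\min\Psi_j+r_i/2-\beta(v_0-\Delta/8)+\tfrac18\|g-\pi\|^2.$$

Suppose the increase is less than $r_i/2$. Then $v_0>\Delta/8$ and $\|g-\pi\|^2\le4v_0/k_i$. The new piece $a$ of $\ell_i$ has slope $g-\mu_iu$, and $v=v_0+\frac{\mu_i}2\|c-u\|^2\ge\Delta/8$. Finally,

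$$\nabla a-\sigma_i=(g-\pi)+\mu_i(c-u)+A_j(w_\beta-\bar z_j)+(A_j\bar z_j-\mu_ic-\sigma_i).$$

We have $\|w_\beta-\bar z_j\|_{H_j}\le\sqrt{r_i}$. By (14) and (16), the $|\cdot|_i$-norms of the four terms are at most $2$, $\sqrt2$, $1$ and $\sqrt8$ times $\sqrt{v/k_i}$. This proves (12). $\square$

### 2.4. The algorithm and its energy

From now on $r=r_1\ge r_2$, and $x,y$ denote points in the spaces of $z_1,z_2$. Define the predicted slopes $\Pi_i(z)=A_jz_j-\mu_iz_i$. For pairs put $|\sigma|=|\sigma_1|_1+|\sigma_2|_2$. By (14),

$$|\Pi(z)|\le3\|z\|_H.\tag{18}$$

The state is *aligned* if $|\sigma-\Pi(\bar z)|\le\sqrt r$. In Algorithm 1, all models and minimizers refer to the current data and parameters, unless they have been recorded.

---

**Algorithm 1. Accelerated primal-dual cutting-plane method**

**Initialization.** Call both functions at $0$ and set $\sigma_i=\nabla f_i(0)$. If $\mathcal G=0$, return $\hat z$. Otherwise set $\Delta=\max\{\mathcal G,|\sigma-\Pi(\hat z)|^2\}$.

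**Main loop.** Perform $J=\lceil\log_2(576\kappa^2/\varepsilon)\rceil$ phases, each consisting of these steps:

1. Run Align.
2. While $\mathcal G>\Delta$, run Round and then Align.
3. Halve $\Delta$.

**Output:** $\hat z$.

**Align.** While the state is not aligned, set $\sigma\leftarrow\Pi(\bar z)$.

**Round.**

- **R1.** Record $z^0=\bar z$, $\Psi_i^0=\Psi_i$ and $\psi_i=\min\Psi_i$. Also record
$$\begin{gathered}\chi(x,y)=\delta_1(x,y)+\Psi_2^0(y)-\psi_2,\qquad\mathcal C=\{\Psi_1^0\le\psi_1+r\},\\ \mathcal W=\{y:\chi(x,y)\le\Delta/2\text{ for all }x\in\mathcal C\}.\end{gathered}$$
- **R2.** Set $\sigma_2\leftarrow A_1\bar z_1-\mu_2z_2^0$, and then $\mathcal D=\{\Psi_2\le\psi_2+r\}$. If $\min\Psi_2\ge\psi_2+r/2$, end the round.
- **R3.** If $\mathcal D\cap\mathcal W=\emptyset$, choose $c\in\mathcal C$ with $\chi(c,\cdot)\ge\Delta/2$ on $\mathcal D$, run Call$(1,c)$, and end the round.
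- **R4.** Run Call$(2,c)$ with $c=\arg\min_{\mathcal W}\Psi_2$. If $\mathcal G\le\Delta$ or $\min\Psi_1\ge\psi_1+r/2$, end the round. Otherwise go to R2.

---

The terms containing $h_1$ cancel in $\chi$. It is therefore continuous, concave in $x$ and convex in $y$, and $\mathcal W$ is closed and convex. In R3 the sets $\mathcal C$ and $\mathcal D$ are nonempty, convex and compact, so the required $c$ exists by the minimax theorem.

We analyze the algorithm through the energy

$$\mathcal E=-\frac{\min\Psi_1+\min\Psi_2}{\Delta}.$$

Lemma 2(a) and (7) give $\mathcal E\ge\mathcal G/\Delta\ge0$.

**Lemma 5.** *If Align starts with $s=|\sigma-\Pi(\bar z)|$, it terminates and raises $\mathcal E$ by at most $2\eta\sqrt r\,s/\Delta$.*

**Proof.** Suppose $s>\sqrt r$. By Lemma 2(c), one update changes the function $\Psi_1(z_1)+\Psi_2(z_2)$ by at most $\eta\sqrt r\,s$ everywhere. Both versions of this function are $H$-convex, so the minimizer moves by at most $(2\eta\sqrt r\,s)^{1/2}\le\sqrt{2\eta}\,s$ in the $H$-norm. By (18), the new value of $s$ is at most $3\sqrt{2\eta}\,s\le s/2$. Summing the geometric series proves the claim. $\square$

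**Lemma 6.** *A round makes at most one call to $f_1$ and at most $121k_2/k_1$ calls to $f_2$. Together with the following Align, it raises $\mathcal E$ by at most $\eta^2$. If it ends with $\mathcal G>\Delta$, they lower $\mathcal E$ by at least $\eta^2/(100k_1)$.*

**Proof.** The round starts aligned. Until $f_1$ is called, $\tilde q_1$ and $\delta_1$ are fixed and $\Psi_1$ only increases. Whenever $\Psi_1$ increases, $H_1$-convexity bounds the squared $H_1$-displacement of $\bar z_1$ by twice the increase of $\min\Psi_1$.

*Step 1: the drift of $\sigma_2$.* Suppose R2 has just been executed after $N\le121r/r_2$ calls to $f_2$. Step 2 will confirm this bound on $N$ inductively. At this moment $\mathcal G>\Delta$ and $\min\Psi_1<\psi_1+r/2$, so the squared displacements of $\bar z_1$ sum to at most $r$.

The first reset moves $\sigma_2$ by at most $\sqrt r$. By (14), the later resets move it by at most $\sqrt{Nr}$ in total. By Lemma 2(c), all resets together change $\Psi_2$ by at most $\eta\sqrt{r_2r}(1+\sqrt N)\le12\eta r$. Hence

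$$\Psi_2\ge\Psi_2^0-12\eta r.\tag{19}$$

Every $y\in\mathcal D$ therefore satisfies

$$\Psi_2^0(y)\le\psi_2+2r,\qquad\Psi_2(y)\le\min\Psi_2+2r,\qquad\|y-z_2^0\|_{H_2}\le2\sqrt r.\tag{20}$$

*Step 2: calls to $f_2$.* In R4 we have $c\in\mathcal D\cap\mathcal W$. Let $\Psi_1(x)\le\min\Psi_1+r_2/2$. Then $x\in\mathcal C$, so $\delta_1(x,c)\le\chi(x,c)\le\Delta/2$. Lemma 2(b) and (20) give

$$P_1(x)+P_2(c)\le-\mathcal G+5r+4\eta^2\Delta\le-(1-9\eta^2)\Delta.$$

By (8), $\delta_2(c,x)\ge\Delta/4$, which is (15). Condition (16) holds because its left side is $|\mu_2(z_2^0-c)|_2\le2\sqrt r/k_2$.

Apply Lemma 4. In its second case, apply Lemma 3 with $\omega$ equal to $\omega_2$ plus the indicator function of $\mathcal W$. In either case the call raises

$$\min\Psi_1+\min_{\mathcal W}\Psi_2$$

by at least $r_2/60$. This quantity starts at no less than $\psi_1+\psi_2$, and it is at most $\psi_1+\psi_2+3r/2$ whenever R4 is entered. So if R4 is entered after $N$ calls, then $Nr_2/60\le3r/2+12\eta r$. It follows that $N+1\le121r/r_2=121k_2/k_1$, which closes the induction.

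*Step 3: the call to $f_1$.* In R3 the set $\{\Psi_2\le\min\Psi_2+r/2\}$ lies in $\mathcal D$. There, (20) gives $\delta_1(c,y)\ge\Delta/2-2r$, so (15) holds. By alignment at the start and (14), the left side of (16) is at most

$$\sqrt r+\|\bar z_2-z_2^0\|_{H_2}+\|c-z_1^0\|_{H_1}\le5\sqrt r\le\sqrt{\Delta/k_1}.$$

Lemma 4 applies again. In its first case, $\min\Psi_2$ rises by at least $r/2$. In its second case, apply Lemma 3 with the function $\omega_1$ from the start of the round, which is allowed because $c\in\mathcal C$. Since $\omega_1$ has only increased, we obtain $\min\Psi_1\ge\psi_1+r/60$.

*Step 4: the energy.* At the end of the round put

$$\gamma=(\min\Psi_1-\psi_1)+(\min\Psi_2-\psi_2+12\eta r).$$

By (19) and $\Psi_1\ge\Psi_1^0$, both brackets are nonnegative and $\frac12\|\bar z-z^0\|_H^2\le\gamma$. If $\mathcal G>\Delta$, the stopping tests and Step 3 give $\gamma\ge r/60$.

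Each $\sigma_i$ is within $\sqrt r$ of $\Pi_i(z^0)$. By (18), $|\sigma-\Pi(\bar z)|\le2\sqrt r+3\sqrt{2\gamma}$. By Lemma 5, the round and the following Align lower $\Delta\cdot\mathcal E$ by at least

$$\gamma-12\eta r-2\eta\sqrt r\big(2\sqrt r+3\sqrt{2\gamma}\big)\ge(1-5\eta)\gamma-21\eta r.$$

This is always at least $-r$, and it is at least $r/100$ when $\gamma\ge r/60$. Since $r/\Delta=\eta^2/k_1$, the lemma follows. $\square$

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumption 1 and for every $\varepsilon\in(0,1)$, Algorithm 1 returns an $\varepsilon$-solution using at most*

$$Ck_F\log\frac{2\kappa}\varepsilon\ \text{ calls to }F\qquad\text{and}\qquad Ck_G\log\frac{2\kappa}\varepsilon\ \text{ calls to }G.$$

**Proof.** *Number of calls.* By Lemma 2(e), initially $\bar z=\hat z$ and $\mathcal E\le1+\log(2\kappa)$. The first Align starts with $s\le\sqrt\Delta$, so it adds at most $2\eta^2$.

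The scale is halved only in an aligned state with $\mathcal G\le\Delta$. By Lemma 2(d), halving raises $\mathcal E$ by at most $1+4\eta^2$. Lemma 2(b) gives $\|\bar z-\hat z\|_H^2\le8\eta^2\Delta$ at every scale, and $\hat z$ does not depend on the scale. In terms of the old $\Delta$, the next Align therefore starts with

$$s\le\sqrt r+3(\sqrt8+2)\eta\sqrt\Delta\le16\eta\sqrt\Delta,$$

and it adds at most $64\eta^3$ to $\mathcal E$.

At most one round in each phase ends with $\mathcal G\le\Delta$. This round, the halving and their alignments add less than $2$ to $\mathcal E$. Every other round, with its alignment, lowers $\mathcal E$ by at least $\eta^2/(100k_1)$. Since $\mathcal E\ge0$, the number of rounds is at most

$$J+100\eta^{-2}k_1\big(2+\log(2\kappa)+2J\big)=\mathcal O\big(k_1\log\tfrac{2\kappa}\varepsilon\big).$$

Lemma 6 now gives both call counts.

*Accuracy.* Let $R=\|z^*\|$, $g_i=\nabla f_i(0)$ and $e_i=g_i-A_jz_j^*$. Both $f_i$ and $f_i-\frac{\mu_i}2\|\cdot\|^2$ are $1$-smooth, so $\|e_i\|$ and $\|e_i+\mu_iz_i^*\|$ are at most $\|z_i^*\|$. The initial models are

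$$P_i(x)=f_i(0)-f_j(0)+\langle g_i,x\rangle+\tfrac{\mu_i}2\|x\|^2+\tfrac12\|A_ix-g_j\|^2.$$

By (6), they satisfy

$$\sum_iP_i(z_i^*)\ge\sum_i\langle e_i,z_i^*\rangle\ge-R^2,\qquad\nabla P_i(z_i^*)=e_i+\mu_iz_i^*-A_i^T(z_j^*+e_j).$$

The $H_i^{-1}$-norm of this gradient is at most $\sqrt\kappa\|z_i^*\|+2\|z_j^*\|\le\sqrt{5\kappa}R$. Hence initially $\mathcal G\le6\kappa R^2$. By (7) and (18),

$$|\sigma-\Pi(\hat z)|\le|\sigma-\Pi(z^*)|+3\sqrt{2\mathcal G}\le\sqrt2R+3\sqrt{12\kappa}R\le12\sqrt\kappa R.$$

The initial scale is thus at most $144\kappa R^2$. At termination $\mathcal G\le2^{1-J}\cdot144\kappa R^2$, and (7) gives $\|\hat z-z^*\|^2\le2\kappa\mathcal G\le\varepsilon R^2$. $\square$

**Remark 1.** We have $k_F\le\min\{n+1,\lceil\sqrt{\kappa_F}\rceil\}$ and $\kappa_F\le L_F/\mu_F$, and likewise for $G$. The cost per digit in Theorem 1 is therefore never of larger order than any entry of Table 1.

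**Remark 2.** Theorem 1 concerns oracle calls only. Algorithm 1 uses function values, stores all answers, and solves auxiliary problems involving log-concave integrals in dimension at most $k_i$. Its constant is very large, and we claim no bound on arithmetic work. The method of He and Fang (2025) needs only gradients and linear solves, and that of Kovalev and Borodich (2024) needs only gradients and matrix-vector products.

## 3. A matching lower bound for every coupling matrix

We use the following result for minimization.

**Lemma 7** (Obozov and Gasnikov, 2026, Theorem 2.4, smooth strongly convex case). *There is an absolute constant $c_0>0$ with the following property. Let $p\ge1$, $0<\nu\le1/2$, $\varepsilon>0$ and $b=\min\{p,\nu^{-1/2}\}$. Consider the $1$-smooth, $\nu$-strongly convex functions on $\mathbb R^p$ whose minimizer has norm at most $1$. Suppose a randomized method finds, for each such function, a point with objective error at most $\varepsilon$ with probability at least $2/3$. Then its worst-case expected number $N$ of calls satisfies*

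$$1+N\ge c_0\,b\log\Big(1+\frac1{b\sqrt\varepsilon}\Big).$$

**Theorem 2.** *Fix any matrix $A$ and constants as in Assumption 1, with $\kappa_F\ge2$, and let $0<\varepsilon\le\kappa^{-2}$. Suppose a randomized method returns an $\varepsilon$-solution with probability at least $2/3$ for every admissible pair $F,G$. Then its worst-case expected number $N_F$ of calls to $F$ satisfies*

$$1+N_F\ge\frac{c_0}8\,k_F\log\frac1\varepsilon,$$

*even if calls to $G$ are free. The symmetric statement holds for $G$ when $\kappa_G\ge2$.*

**Proof.** Normalize $L_F=L_G=1$. Put $p=k_F-1\ge1$ and $\nu=\min\{1/2,p^{-2}\}$. By (4) and $\kappa_F\ge2$, we have $\lambda_p(H_F)\le\nu$. Let $U$ be spanned by eigenvectors for the $p$ smallest eigenvalues, and let $V=U^\perp$. Given a function $\phi$ on $U$ as in Lemma 7, define

$$F(x)=\phi(x_U)-\tfrac12\|Ax_U\|^2+\tfrac{\mu_F}2\|x_V\|^2,\qquad G(y)=\tfrac12\|y\|^2.$$

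Both $F(x)-\frac{\mu_F}2\|x\|^2=\phi(x_U)-\frac12\|x_U\|_{H_F}^2$ and $\frac12\|x\|^2-F(x)$ are convex. Hence the pair is admissible. One call to $\phi$ simulates one call to $F$.

The primal objective is $\phi(x_U)+\frac12\|x_V\|_{H_F}^2$. So $x^*$ is the minimizer of $\phi$, and $y^*=Ax^*$ has norm at most $1$. An $\varepsilon$-solution then satisfies $\phi(x_U)-\min\phi\le\frac12\|x-x^*\|^2\le\varepsilon$. Apply Lemma 7, in which $b=p$. The claim follows from $k_F/2\le p\le\sqrt\kappa\le\varepsilon^{-1/4}$. Exchanging the two variables gives the statement for $G$. $\square$

**Remark 3.** If $\kappa_F,\kappa_G\ge2$ and $\varepsilon\le\kappa^{-2}$, then $\log\frac{2\kappa}\varepsilon\le2\log\frac1\varepsilon$. The optimal counts are therefore $\Theta(k_F\log\frac1\varepsilon)$ and $\Theta(k_G\log\frac1\varepsilon)$, and one method attains both. Randomization, or unlimited access to one function, saves at most a constant factor in calls to the other.

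## 4. Examples

*Example 1: difference operators.* Let $m=n$, $L_F=L_G=1$ and $\mu_F=\mu_G=n^{-2}$. Let $A$ have $1$ on the diagonal and $-1$ just below it. Its singular values are $2\sin\frac{(2i-1)\pi}{4n+2}\asymp i/n$. Every earlier bound in Table 1 that applies to this matrix is of order at least $n$. Definition (4) gives $k_F=k_G\asymp\sqrt n\asymp\kappa^{1/4}$.

More generally, fix $s>0$. Singular values of order $(i/n)^s$ with $\mu_F,\mu_G\le n^{-2s}$ give the index $n^{s/(s+1)}$, up to constants. This is polynomially smaller than both $\sqrt\kappa\asymp n^s$ and the dimension.

*Example 2: a few degenerate directions.* Keep the dimensions and constants from the start of Example 1. Suppose $A$ has $d$ zero singular values, $1\le d<n$, and all others are at least $1$. Then $\sqrt{\kappa_F}=\sqrt{\kappa_G}=n$, while $k_F=k_G=d+1$.

*Example 3: unequal dimensions.* For any $A$ and any $\mu_G>0$, one run uses $\mathcal O(n)$ calls to $F$ and $\mathcal O(\sqrt{L_G/\mu_G})$ calls to $G$ per digit. Nesting acceleration inside cutting planes multiplies the second count by $n$.

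*Example 4: a large kernel.* If $\mu_F>0$ and $\dim\ker A\ge\sqrt{L_F/\mu_F}$, then $k_F=\lceil\sqrt{L_F/\mu_F}\rceil$. The uncoupled Nesterov cost for $F$ is then optimal, however large the nonzero singular values are, provided $L_F\ge2\mu_F$.

## 5. Conclusion and perspective

At high accuracy, the oracle complexity of problem (1) with a known matrix is determined by the two integers $k_F$ and $k_G$. They can be read off the singular values of $A$, and they are attained simultaneously. Nesterov's square-root rate and the cutting-plane rate are the two extreme choices of $d$ in (5).

Three questions remain open. The first is whether the same counts can be achieved with gradients alone and with practical work per call. The second is the exact complexity at moderate accuracy $\varepsilon>\kappa^{-2}$, where the term $\log\kappa$ in Theorem 1 may matter. The third is how many products with $A$ and $A^T$ are needed to attain these counts when the matrix is also a black box.
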